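\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\LR}{\mathit{LR}}
\newcommand{\bPhi}{\bar{\Phi}}
\allowdisplaybreaks

\title{\textbf{Normality with Small Relative Error for Empirical Likelihood Covariate Adjustment in Regression Discontinuity Designs}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper sharpens the central limit theorem of Ma and Yu for empirical likelihood (entropy balancing) covariate adjustment in regression discontinuity designs. We treat the equivalent-kernel version of their estimator and keep their assumptions: smoothness, covariate balance, and $r\geq4$ bounded conditional moments. Let $N$ be the sample size times the bandwidth, and measure the estimation error by the signed root of the likelihood ratio. For a fixed set of covariates and a bandwidth of at most the coverage optimal order, the probability that this error exceeds $x$ equals the normal tail probability times $1+O((1+x)N^{-1/2}+x^{r}N^{1-r/2})$, for $0\leq x=o(N^{1/2-1/r})$. With bounded data the last term is absent and the range is $o(N^{1/2})$. The exponent $1/2-1/r$ cannot be raised for any finite $r$. In contrast, the least squares counterpart of the statistic can fail at exponents just above $1/6$, even with bounded data. Our bounds extend, with additional terms, to larger bandwidths and to a growing number of bounded basis functions. We also give a Berry--Esseen bound for the estimator itself. The main proof uses a change of measure that reproduces the empirical likelihood exactly and preserves covariate balance.
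\end{abstract}

\section{Introduction}

In a regression discontinuity (RD) design, the probability of treatment jumps when a score crosses a cut-off, and the accompanying jump in the mean outcome identifies a local treatment effect (Hahn, Todd and van der Klaauw, 2001). Only observations within a bandwidth $h$ of the cut-off are used. The effective sample size is therefore $N:=nh$, and covariates are commonly brought in to regain precision. Calonico, Cattaneo, Farrell and Titiunik (2019, CCFT, hereafter) do this by regression. Kreiss and Rothe (2023) allow for many covariates, and Noack, Olma and Rothe (2021) find the best nonlinear adjustment function. Ma and Yu (2020, MY, hereafter) instead reweight the sample so that the covariates are exactly balanced, in the spirit of Hainmueller (2012). The result is an empirical likelihood (EL) estimator $\widehat\vartheta$ of the RD parameter $\vartheta$.

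The main theorem of MY (their Theorem 1) states that, with four moments and local polynomials of order $p$,
\begin{equation}\label{eq:MY}
\sqrt N\,(\widehat\vartheta-\vartheta-\mathscr B h^{p+1})\rightarrow_d\mathrm N(0,\mathscr V),
\end{equation}
where $\mathscr V$ is also the variance of CCFT's estimator. Their Theorem 3 is the analogue for a growing number of basis functions. These results give no rate of convergence. They do not say whether a small reported $p$-value has the right order of magnitude, which matters when many outcomes or specifications are examined. Nor do they distinguish EL from regression.

This paper replaces the limit in (\ref{eq:MY}) by finite-sample bounds, under the hypotheses of that theorem. MY prove (\ref{eq:MY}) for two versions of the estimator. We work throughout with the version built on the equivalent kernel, which is the one that underlies their confidence sets. Let $R(\theta)$ be the signed root of the EL ratio, and let $\bPhi$ be the standard normal tail function. Theorem \ref{thm:main} bounds the \emph{relative} error of the normal approximation to $R(\theta)$. For a fixed set of covariates, $r\geq4$ moments and $h=O(n^{-1/(p+2)})$, it gives
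\begin{equation}\label{eq:headline}
\frac{\Pr[R(\vartheta)\geq x]}{\bPhi(x)}=1+O\left(\frac{1+x}{\sqrt N}+\frac{x^{r}}{N^{r/2-1}}\right),\qquad 0\leq x\leq cN^{1/2-1/r}.
\end{equation}
So the ratio tends to one for $x=o(N^{1/4})$ under MY's four moments. For bounded data the last term disappears, and the ratio tends to one for $x=o(N^{1/2})$. With additional terms, the theorem covers every bandwidth allowed in (\ref{eq:MY}), as well as bounded sieves of growing dimension.

Theorem \ref{thm:est} concerns $\widehat\vartheta$ itself. With the bias and variance evaluated at the bandwidth in use, it gives a Berry--Esseen bound, of order $N^{-1/2}$ for a fixed set of covariates. This implies (\ref{eq:MY}). It also shows that $R(\theta)$ is the standardized estimation error up to a factor $1+o_p(1)$, so the tail accuracy in (\ref{eq:headline}) costs no efficiency. Theorem \ref{thm:sharp} shows that the exponent $1/2-1/r$ is the best possible for this statistic. It also shows that the least squares counterpart of $R$ can lose relative accuracy just beyond $N^{1/6}$.

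The reason for the wide range is as follows. Let $e_i$ be the weighted residual of the outcome on the covariates. Multiplying the law of the sample by $\prod_i(1+te_i)$ makes a large value of $R$ typical. The logarithm of this factor is the EL objective itself, so the cumulant corrections of Cram\'er's theorem never appear. Because the factor is linear in a residual, it also leaves the covariates balanced.

\textbf{Related literature.} The limit theorems for covariate-adjusted RD estimators cited above assert convergence in distribution. So do those of Ma, Sasaki and Yu (2026), who carry entropy balancing over to quantile and kink designs and need only $2+\delta$ moments for the mean effect. Edgeworth expansions are given by Calonico, Cattaneo and Farrell (2020) for Wald statistics, and by MY (Theorem 6, with twenty moments) for the EL ratio. At a fixed $x$ these are more precise than (\ref{eq:headline}). Their remainders are additive and of polynomial size, so they do not control the ratio once $x$ is large compared with $\sqrt{\log n}$.

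For self-normalized sums of $N$ terms, relative accuracy holds for $x=o(N^{1/6})$ and in general no further (Shao, 1999; Jing, Shao and Wang, 2003). Shao and Zhou (2016) extend this theory to nonlinear statistics. Bootstrap calibration of a $t$-statistic reaches $o(N^{1/4})$ under stronger tail conditions (Liu and Shao, 2014). For EL, Kitamura (2001) and Otsu (2011) obtain large and moderate deviation results on the logarithmic scale, and Shen and Xu (2026) obtain a Gaussian limit for the full EL ratio in growing dimension.

The closest antecedent of our argument is due to Mykland (1995, 1999). He observed that EL for a mean behaves like a parametric likelihood in the Lagrange multiplier, and he related this, through cumulants, to the large deviations of the signed root. For the parametric theory see Jensen (1995). Lazar and Mykland (1999) point out that the analogy can break down with nuisance parameters. We use Mykland's viewpoint together with Cram\'er's method of conjugate measures. As in Chen and Shao (2007) and Shao and Zhou (2016), we control a nonlinear remainder by a concentration inequality. We know of no earlier relative error bound for EL over the range (\ref{eq:headline}) under moment conditions.

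\textbf{Organization.} Section \ref{sec:RD} describes the design, and Section \ref{sec:EB} defines the estimator and the signed root. Section \ref{sec:results} states the relative error bound (Section \ref{sec:relative}), the results for the estimator (Section \ref{sec:est}) and the sharpness results (Section \ref{sec:sharp}). Section \ref{sec:conclusion} discusses what remains open. All proofs are in the appendices.

\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, $\mathrm I$ for an identity matrix, $\one(\cdot)$ for an indicator, and $\Phi:=1-\bPhi$. The logarithm of a nonpositive number is $-\infty$. The positive constants $c$ and $C$ may change from line to line. A variable without the index $i$ is a generic copy.

\section{Regression discontinuity designs with covariates}\label{sec:RD}

The data are $n$ i.i.d.\ copies of $(Y,D,X,Z)$. Here $Y$ is the outcome, $D\in\{0,1\}$ the treatment and $Z$ the covariates. The score $X$ has density $f_X$, the cut-off is $0$, and $\varphi:=f_X(0)$. For a random vector $V$, let $m_V(u):=\E[V\mid X=u]f_X(u)$, and let $\mu_{V,+}$ and $\mu_{V,-}$ be the right and left limits of $\E[V\mid X=u]$ at $0$. The parameter of interest is
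\[
\vartheta:=\frac{\mu_{Y,+}-\mu_{Y,-}}{\mu_{D,+}-\mu_{D,-}}.
\]
Under the usual continuity and monotonicity conditions, it is the average effect for compliers at the cut-off. The sharp design is the case $D=\one(X\geq0)$. Put $M:=Y-\vartheta D$.

Let $\rho=\rho(Z)\in\mathbb R^k$ collect the functions of the covariates that are to be balanced, the first being the constant $1$. Linear adjustment takes $\rho=(1,Z^\top)^\top$. Sieve adjustment takes $k$ basis functions, with $k$ depending on $n$. Covariate balance is the restriction $\mu_{\rho,+}=\mu_{\rho,-}$.

\section{Entropy balancing and the signed likelihood ratio}\label{sec:EB}

\subsection{The estimator}

Let $K$ be a kernel and $r_p(u):=(1,u,\dots,u^p)^\top$. For $u\geq0$, let the equivalent kernel $\mathcal K(u)$ be the first coordinate of $(\int_0^1r_pr_p^\top K)^{-1}r_p(u)K(u)$. It satisfies $\int_0^1u^j\mathcal K(u)\,\mathrm du=\one(j=0)$ for $j=0,\dots,p$. Put $W_i:=\sgn(X_i)\mathcal K(|X_i|/h)$. The balancing weights $w_i>0$ maximize $\sum_i\log(nw_i)$ subject to $\sum_iw_i=1$ and $\sum_iw_iW_i\rho_i=0$, and
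\[
\widehat\vartheta:=\frac{\sum_iw_iW_iY_i}{\sum_iw_iW_iD_i}.
\]
This is the estimator that MY denote by $\widehat\vartheta^{\mathsf{mc}}_p$.

To separate sampling error from smoothing error, we use the bias and the variance at the bandwidth $h$ rather than their limits. For a scalar variable $V$, let $\tilde V:=V-\rho^\top(\E[W^2\rho\rho^\top])^{-1}\E[W^2\rho V]$. Define
\[
\nu_h:=\frac{\E[W\tilde D]}{h},\qquad
\vartheta_h:=\frac{\E[W\tilde Y]}{\E[W\tilde D]},\qquad
\sigma_h^2(\theta):=\frac{\E[W^2(\tilde Y-\theta\tilde D)^2]}{h},\qquad
\mathscr V_h:=\frac{\sigma_h^2(\vartheta_h)}{\nu_h^2}.
\]
Remark \ref{rem:MY} relates these quantities to $\mathscr B$ and $\mathscr V$.

\subsection{Studentization by the likelihood ratio}

For a sample of vectors $v=(v_1,\dots,v_n)$, let $\Lambda(v):=\sup_\lambda\sum_i\log(1+\lambda^\top v_i)$. Let $U(\theta):=(Y-\theta D,\rho^\top)^\top$. The EL ratio of MY and its signed root are
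\[
\LR(\theta):=2\{\Lambda(WU(\theta))-\Lambda(W\rho)\},\qquad
R(\theta):=\sgn\Big(\sum_iw_iW_i(Y_i-\theta D_i)\Big)\sqrt{\LR(\theta)}.
\]
The sign is that of $\widehat\vartheta-\theta$ whenever the denominator of $\widehat\vartheta$ is positive. The weights exist exactly when $\Lambda(W\rho)<\infty$, and then $\Lambda(W\rho)=-\sum_i\log(nw_i)$ (Owen, 2001, Chapter 3). Any statistic that is undefined in a given sample is set to zero.

\section{Accuracy of the normal approximation}\label{sec:results}

\subsection{Relative error in the tails}\label{sec:relative}

Let $A\geq1$ be a constant and let $\mathbb B$ be an interval around $0$.

\begin{assumption}\label{as:1}
(a) $K$ is a bounded symmetric density on $[-1,1]$, $[-h,h]\subseteq\mathbb B$, $N\geq3$ and $nh^{2p+3}\leq A$;
(b) $f_X$ is continuous at $0$ and $1/A\leq f_X\leq A$ on $\mathbb B$;
(c) $\mu_{D,+}-\mu_{D,-}\geq1/A$ and $\mu_{\rho,+}=\mu_{\rho,-}$;
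(d) on $\mathbb B\setminus\{0\}$, the functions $m_Y,m_D,m_\rho$ have $p+1$ derivatives, with $|m_Y^{(p+1)}|+|m_D^{(p+1)}|\leq A$ and $\|m_\rho^{(p+1)}\|\leq A\sqrt k$;
(e) the eigenvalues of $\E[U(\vartheta)U(\vartheta)^\top\mid X=u]$ lie in $[1/A,A]$ for $u\in\mathbb B\setminus\{0\}$.
\end{assumption}

\begin{assumption}\label{as:2}
For some $r\in[4,\infty]$, the $L^r$ norm of $Y$ given $X=u$ is at most $A$ for $u\in\mathbb B\setminus\{0\}$. In addition, one of the following holds:
(a) $\|\rho\|\leq\beta$ almost surely;
(b) $r<\infty$, $k\leq A$, and the $L^r$ norm of $\|\rho\|$ given $X=u$ is at most $A$ for $u\in\mathbb B\setminus\{0\}$. In case (b) we set $\beta:=1$.
\end{assumption}

The hypotheses of Theorem 1 in MY imply Assumptions \ref{as:1} and \ref{as:2}(b) with $r=4$, for some $(A,\mathbb B)$ and all large $n$. Assumption \ref{as:2}(a) covers sieves, for which $k$ and $\beta$ grow with $n$. The outcome and the covariates may be discrete. When $k/N$ is small, Assumption \ref{as:1} gives $\nu_h\geq c$ and $|\vartheta_h-\vartheta|\leq C\sqrt k\,h^{p+1}$; see (\ref{eq:bias}).

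\begin{thm}\label{thm:main}
Suppose that Assumptions \ref{as:1} and \ref{as:2} hold. For $\theta\in\mathbb R$ and $x\geq0$, let
\[
\Delta_1:=(1+x)\left(\frac{k\beta}{\sqrt N}+\sqrt N\,|\theta-\vartheta_h|\right),\qquad
\Delta_2:=\frac{(x+k+\log N)^r}{N^{r/2-1}},
\]
with $\Delta_2:=0$ if $r=\infty$. There are constants $c,C$, depending only on $(A,r,p,K)$, such that $\Delta_1+\Delta_2\leq c$ implies
\[
\left|\frac{\Pr[R(\theta)\geq x]}{\bPhi(x)}-1\right|\leq
\begin{cases}
C(\Delta_1+\Delta_2)&\text{under Assumption \ref{as:2}(a)},\\
C\big(\Delta_1+\Delta_2\exp(Cx\sqrt Nh^{p+1})\big)&\text{under Assumption \ref{as:2}(b)}.
\end{cases}
\]
The same bound holds with $-R(\theta)$ in place of $R(\theta)$.
\end{thm}

\begin{rem}\label{rem:CO}
Let $k$ and $\beta$ be fixed, let $N\to\infty$, and let $h=O(n^{-1/(p+2)})$. The rate $n^{-1/(p+2)}$ is the coverage optimal one that MY recommend. Then $\sqrt Nh^{p+1}=O(N^{-1/2})$. At $\theta=\vartheta$ we get $\Delta_1=O((1+x)/\sqrt N)$, and the exponential factor is bounded. Since $(\log N)^rN^{1-r/2}=O(N^{-1/2})$, this proves (\ref{eq:headline}). Adding the two tails shows that the usual EL confidence set of nominal level $1-\alpha_n$ satisfies
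\[
\Pr\big[\LR(\vartheta)>\chi^2_{1,1-\alpha_n}\big]=\alpha_n(1+o(1))\qquad\text{whenever }\log(1/\alpha_n)=o(N^{1-2/r}),
\]
where $\chi^2_{1,1-\alpha}$ is the $1-\alpha$ quantile of $\chi_1^2$. No resampling or correction is involved.
\end{rem}

\begin{rem}
The constants do not depend on the distribution beyond $(A,r)$. In the setting of Remark \ref{rem:CO}, consider $J$ pairs of outcomes and covariate sets that satisfy the assumptions with common constants. Bonferroni-corrected EL confidence sets then have asymptotically valid simultaneous coverage if $\log J=o(N^{1-2/r})$. A normal range of $o(N^{1/6})$ would justify only $\log J=o(N^{1/3})$.
\end{rem}

\begin{rem}
With bounded covariates and $\theta=\vartheta_h$, no undersmoothing is needed. For fixed $k$ and $\beta$, the whole range $x=o(N^{1/2-1/r})$ is then available at the mean square optimal rate $h\asymp n^{-1/(2p+3)}$. With unbounded covariates, the exponential factor restricts the range at that rate.
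\end{rem}

\subsection{The estimator and its efficiency}\label{sec:est}

The next theorem quantifies (\ref{eq:MY}) directly and ties $R(\theta)$ to the estimation error.

\begin{thm}\label{thm:est}
Suppose that Assumptions \ref{as:1} and \ref{as:2} hold.

(a) Let $\Delta:=k\beta N^{-1/2}+k^rN^{1-r/2}$, without the second term if $r=\infty$. There are $c,C$, depending only on $(A,r,p,K)$, such that $\Delta\leq c$ implies
\[
\sup_{x\in\mathbb R}\left|\Pr\left[\sqrt{N/\mathscr V_h}\,(\widehat\vartheta-\vartheta_h)\leq x\right]-\Phi(x)\right|\leq C\Delta.
\]

(b) Let $n\to\infty$ with $(A,r,p,K)$ fixed, and let $x_n\geq0$ satisfy $(k+x_n)(\beta+N^{1/r})/\sqrt N\to0$. Then, uniformly over $|\theta-\vartheta_h|\leq x_n\sqrt{\mathscr V_h/N}$,
\[
R(\theta)=(1+o_p(1))\sqrt{N/\mathscr V_h}\,(\widehat\vartheta-\theta).
\]
\end{thm}

\begin{rem}\label{rem:MY}
Let $\rho=(1,Z^\top)^\top$. Assume, as MY do, that the conditional second moments and the derivatives in Assumption \ref{as:1}(d) have one-sided limits at $0$. Let $\gamma$ minimize the sum of the two limits of $\E[(M-\rho^\top\gamma)^2\mid X=u]$, let $\sigma^2$ be the minimum, and put $\epsilon:=M-\rho^\top\gamma$. The projection coefficient in $\tilde M$ converges to $\gamma$. Taylor's formula then gives $\vartheta_h=\vartheta+\mathscr Bh^{p+1}+o(h^{p+1})$ and $\mathscr V_h\to\mathscr V$, where
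\[
\mathscr B=\frac{m_\epsilon^{(p+1)}(0+)+(-1)^pm_\epsilon^{(p+1)}(0-)}{(p+1)!\,\varphi(\mu_{D,+}-\mu_{D,-})}\int_0^1u^{p+1}\mathcal K(u)\,\mathrm du,\qquad
\mathscr V=\frac{\sigma^2\int_0^1\mathcal K^2}{\varphi(\mu_{D,+}-\mu_{D,-})^2}.
\]
These are MY's constants for this estimator. Hence (\ref{eq:MY}) follows from Theorem \ref{thm:est}(a). It also follows from Theorem \ref{thm:main} at fixed $x$ together with Theorem \ref{thm:est}(b).
\end{rem}

\begin{rem}
For sieves, $\Delta\to0$ exactly when $k(\beta+N^{1/r})/\sqrt N\to0$, which is one of the growth conditions in Theorem 3 of MY. Suppose that on each side of $0$ the matrix in Assumption \ref{as:1}(e) converges in norm, uniformly in $k$, to its value under a limit law of $(M,Z)$. Write $\E_+$ and $\E_-$ for the two limit laws, and suppose that they give $Z$ the same distribution. With $\eta^*:=(\E_+[M\mid Z]+\E_-[M\mid Z])/2$, expanding the squares gives
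\[
(\E_++\E_-)(M-\rho^\top\gamma)^2=(\E_++\E_-)(M-\eta^*)^2+2\E_+(\eta^*-\rho^\top\gamma)^2 .
\]
If the sieve approximates $\eta^*$ in mean square, $\mathscr V_h$ therefore converges to the optimal variance of Noack, Olma and Rothe (2021). Theorems \ref{thm:main} and \ref{thm:est} thus provide that variance and relative tail accuracy together, with centering at $\vartheta_h$.
\end{rem}

\subsection{Sharpness of the range}\label{sec:sharp}

Let $\widehat e_i$ be the residuals from the least squares regression of $W_i(Y_i-\theta D_i)$ on $W_i\rho_i$, and let
\[
R^{\mathsf{ls}}(\theta):=\sum_i\widehat e_i\Big/\Big(\sum_i\widehat e_i^{\,2}\Big)^{1/2}.
\]
Up to scale, the numerator is what balancing gives when the entropy criterion is replaced by Euclidean distance. MY relate that choice to CCFT's regression adjustment.

\begin{thm}\label{thm:sharp}
Consider the sharp design with $X$ uniform on $[-1,1]$ and $\rho=1$. Let $K$ and $h$ satisfy Assumption \ref{as:1}(a), with $N\to\infty$.

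(a) For each finite $r\geq4$, there is an outcome distribution that satisfies Assumptions \ref{as:1} and \ref{as:2}(a), has $\vartheta_h=\vartheta=0$, and for which
\[
\Pr[R(0)\geq x]/\bPhi(x)\to\infty\qquad\text{at }x=N^{1/2-1/r}\log N.
\]

(b) If $\int_0^1\mathcal K^3\neq0$, there is a bounded outcome distribution that satisfies the same assumptions, has $\vartheta_h=\vartheta=0$, and for which
\[
\Pr[R^{\mathsf{ls}}(0)\geq x]/\bPhi(x)\to\infty\qquad\text{at }x=N^a,\text{ for every }a\in(1/6,1/4).
\]
\end{thm}

\begin{rem}
The kernel condition in (b) holds, for example, for local linear fitting with the triangular kernel. In the example of part (b), Theorem \ref{thm:main} shows that the same ratio for $R(0)$ tends to one for all $x=o(\sqrt N)$. In both parts the failure is an over-rejection.
\end{rem}

\section{Conclusion and further discussion}\label{sec:conclusion}

Under the assumptions of MY's central limit theorem, their equivalent-kernel estimator obeys a Berry--Esseen bound. When it is studentized by the likelihood ratio and the bandwidth is at most of the coverage optimal order, it is normal with vanishing relative error up to $o(N^{1/2-1/r})$ standard errors. This exponent is sharp.

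Three questions remain. First, MY's other version of the estimator replaces $W_i$ by sample local polynomial weights. These depend on all the scores, so our change of measure is no longer exact, and our theorems do not cover that version. Second, we do not claim that the dependence on $k$, or the exponential factor in Theorem \ref{thm:main}, is optimal. Third, the bandwidth is nonrandom throughout.

\appendix

\section{Preliminary lemmas}

Appendices A--C concern arbitrary vectors $g_i=(e_i,z_i^\top)^\top\in\mathbb R^{1+k}$, with $k\geq1$. When $\Lambda(z)<\infty$, let $w_i$ be the weights that balance $z$, and put
\[
\ell(t,\lambda):=\sum_i\log(1+te_i+\lambda^\top z_i),\qquad
\pi(t):=\sup_\lambda\ell(t,\lambda)-\Lambda(z),\qquad
R:=\sgn\Big(\sum_iw_ie_i\Big)\sqrt{2\sup_t\pi(t)}.
\]
The function $\pi$ is concave and $\pi(0)=0$. Applying $\log u\leq u-1$ to $nw_i(1+te_i+\lambda^\top z_i)$ gives $\pi(t)\leq tn\sum_iw_ie_i$. Hence, for $x>0$,
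\begin{equation}\label{eq:event}
R\geq x\iff\sup_{t>0}\pi(t)\geq x^2/2,
\end{equation}
and symmetrically for $-R$.

Two transformations change $\pi$ by at most a positive rescaling of $t$, and so leave $R$ unchanged. The first is $(e,z)\mapsto(a(e-\gamma^\top z),\Gamma z)$, with $a>0$ and $\Gamma$ invertible. The second is $g\mapsto g/(1+\lambda_0^\top z)$, provided that all denominators are positive.

\begin{lem}\label{lem:det}
Let $0<\eta\leq1/100$ and $B>0$. Suppose that $\|\sum_ig_i\|\leq B$, $\|\sum_ig_ig_i^\top-\mathrm I\|\leq\eta$ and $8B\max_i\|g_i\|\leq\eta$.

(a) On the ball of radius $8B$, the eigenvalues of $-\nabla^2\ell$ lie in $[1-4\eta,1+4\eta]$.

(b) The maximizer of $\ell$ has norm at most $2B$, and $\ell(a)\leq-3B\|a\|/4$ for $\|a\|\geq4B$.

(c) For $|t|\leq2B$, the maximizer $\lambda(t)$ of $\ell(t,\cdot)$ satisfies $\|\lambda(t)\|\leq1.05\|\sum_iz_i/(1+te_i)\|\leq4B$, and $-\pi''(t)\in[1-4\eta,1+4\eta]$.
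\end{lem}

\begin{proof}
On the ball, $|a^\top g_i|\leq\eta$ and $-\nabla^2\ell(a)=\sum_ig_ig_i^\top/(1+a^\top g_i)^2$. This gives (a). The radial derivative of $\ell$ at a point $a$ of the ball is at most $B-0.96\|a\|$. This locates the maximizer and gives $\ell(a)\leq-3B^2$ when $\|a\|=4B$. Concavity then gives the rest of (b).

The gradient of $\ell(t,\cdot)$ at $0$ is $\sum_iz_i/(1+te_i)$, and by (a) its norm is at most $B+1.04|t|$. The same radial argument bounds $\lambda(t)$. Finally, $-1/\pi''(t)$ is a diagonal entry of $(-\nabla^2\ell(t,\lambda(t)))^{-1}$.
\end{proof}

We use two concentration inequalities for independent centered vectors $v_i\in\mathbb R^d$. If $\|v_i\|\leq C\tau$ and $\|\sum_i\E v_iv_i^\top\|\leq C$, then Bernstein's inequality on a $1/2$-net of the unit sphere gives
\begin{equation}\label{eq:net}
\Pr\Big[\Big\|\sum_iv_i\Big\|\geq u\Big]\leq5^d\exp(-cu^2),\qquad0\leq u\leq1/\tau.
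\end{equation}
If $\|v_i\|\leq a$ and $\sum_i\E\|v_i\|^2\leq s^2$, then Bernstein's inequality in Hilbert space (Pinelis, 1994) gives
\begin{equation}\label{eq:pinelis}
\Pr\Big[\Big\|\sum_iv_i\Big\|\geq u\Big]\leq2\exp\{-u^2/(2s^2+2au/3)\},\qquad u\geq0.
\end{equation}

\begin{lem}\label{lem:good}
For each $A'\geq1$ there are $C_1\geq1$ and $c>0$ with the following property. Let the $g_i$ be i.i.d., with $\|g\|\leq\tau$, $\|n\E g\|\leq A'\sqrt k$ and $\|n\E gg^\top-\mathrm I\|\leq1/200$. Let $y\geq k$ and $\tau y\leq c$. Then the event $\mathcal G(y)$ that the hypotheses of Lemma \ref{lem:det} hold with $B=C_1y$ and $\eta=1/100$ has probability at least $1-3\exp(-2y^2)$.
\end{lem}

\begin{proof}
For the first hypothesis, apply (\ref{eq:net}) with $u=C_1y/2$ and $C_1$ large. For the second, note that $n\E(a^\top g)^4\leq2\tau^2$ for unit vectors $a$. Bernstein's inequality on a $1/4$-net bounds the failure probability by $2\cdot9^{k+1}\exp(-c'/\tau^2)$, with $c'$ absolute. For small $\tau y$ this is at most $2\exp(-2y^2)$, and the third hypothesis holds surely.
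\end{proof}

\begin{lem}\label{lem:block}
Split $n\geq8$ i.i.d.\ observations into three blocks, each of size at least $n/4$. Let $S$ be a constant plus the sum of one function of each observation, the same for all. Suppose that $\mathrm{Var}(S)\geq1/2$ and that the centered third absolute moments of the terms sum to at most $\kappa$. Let $H_a$ and $G_a$ depend only on block $a$, and put $H:=\max_aH_a$ and $G:=\max_aG_a$. Then, for nonnegative functions $F$ and $\psi$,
\[
\E\big[F(H,G)\one(|S|\leq\psi(H,G))\big]\leq C\max_{a,a'}\E\big[F(H_a,G_{a'})\{\psi(H_a,G_{a'})+\kappa\}\big].
\]
\end{lem}

\begin{proof}
The left side is at most the sum of the nine expectations in which $(H,G)$ is replaced by $(H_a,G_{a'})$. For each pair, pick a block other than $a$ and $a'$, and condition on the observations outside it. By the Berry--Esseen theorem, the conditional probability of $|S|\leq s$ is at most $C(s+\kappa)$.
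\end{proof}

\section{Relative error for bounded vectors}

For i.i.d.\ $g_i$ with $n\E gg^\top=\mathrm I$, write $b:=n\E e$ and $\kappa:=(n\E[e^2\|g\|^2])^{1/2}$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:kappa}
n^{-1/2}\leq\kappa,\qquad n\E|e|^3\leq\big\|n\E[|e|gg^\top]\big\|\leq\kappa.
\end{equation}

\begin{prop}\label{prop:bounded}
There are absolute constants $\delta,C$ with the following property. Let the $g_i$ be i.i.d., with $\E z=0$ and $n\E gg^\top=\mathrm I$. Let $x\geq0$, $\varepsilon\geq k\kappa+|b|$ and $L\geq1+x+k+\log(1/\varepsilon)$. If $(1+x)\varepsilon\leq\delta$ and $\|g\|\leq\tau:=\delta/L$, then
\[
\big|\Pr[R\geq x]/\bPhi(x)-1\big|\leq C(1+x)\varepsilon .
\]
\end{prop}

\begin{proof}
The constants below do not depend on $\delta$, which is taken small at the end. We may assume $x>0$. The case $x=0$ follows by applying the result to $-R$ and letting $x\downarrow0$. Note that $\kappa\leq\tau$ and $(1+x)^2\leq\delta^2n$.

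\emph{Step 1: the change of measure.} For $0\leq t\leq2x$ we have $|te|\leq2\delta$. By (\ref{eq:kappa}),
\[
n\E[(1+te)\log(1+te)-te]=\tfrac12t^2(1+O(t\kappa)).
\]
Choose $t=x(1+O(x\kappa))$ so that this equals $x^2/2$. Let $Q$ be the law under which the $g_i$ are i.i.d.\ with density $(1+te)/(1+tb/n)\leq2$ relative to their original law. Put $S:=\{\ell(t,0)-x^2/2\}/t$. For every event $E$,
\begin{equation}\label{eq:com}
\Pr[E]=(1+tb/n)^n\exp(-x^2/2)\,\E_Q[\exp(-tS)\one_E],\qquad(1+tb/n)^n=1+O(x\varepsilon).
\end{equation}
The choice of $t$ gives $\E_Q\ell(t,0)=(x^2/2+tb)/(1+tb/n)$, so $\E_QS=O(|b|)$. By (\ref{eq:kappa}), $s^2:=\mathrm{Var}_Q(S)=1+O((1+x)\varepsilon)$, and the centered third absolute moments of the terms of $S$ sum to $O(\kappa)$.

Put $e^*:=e/(1+te)$ and $z^*:=z/(1+te)=z(1-te^*)$. Since $\E z=0$ and $\E[ez]=0$,
\begin{equation}\label{eq:exact}
\E_Qz=\E_Qz^*=\E_Q[e^*z]=0,\qquad n\E_Qe^*=O(|b|).
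\end{equation}

\emph{Step 2: the event $\{S\geq0\}$.} By the Berry--Esseen theorem, the distribution function of $S$ under $Q$ is within $C\varepsilon$ of that of $\mathrm N(0,s^2)$. The function $u\mapsto\exp(-tu)\one(u\geq0)$ has total variation $2$. Therefore
\[
\E_Q[\exp(-tS)\one(S\geq0)]=\Psi(ts)+O(\varepsilon),\qquad\Psi(u):=\exp(u^2/2)\bPhi(u).
\]
The function $\Psi$ decreases, $u\Psi(u)$ increases, and $\Psi(u)\asymp1/(1+u)$. Since $ts=x(1+O((1+x)\varepsilon))$, (\ref{eq:com}) gives
\begin{equation}\label{eq:half}
\Pr[S\geq0]=\bPhi(x)\{1+O((1+x)\varepsilon)\}.
\end{equation}

Let $\mathcal G:=\mathcal G(L)$. By Lemma \ref{lem:good}, $\Pr[\mathcal G^c]\leq3\exp(-2L^2)\leq C\varepsilon\bPhi(x)$. Let $\mathcal D$ be the part of $\mathcal G$ on which exactly one of $\{R\geq x\}$ and $\{S\geq0\}$ occurs. By (\ref{eq:com}) and (\ref{eq:half}), it remains to prove that
\begin{equation}\label{eq:goal}
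\E_Q[\exp(t|S|)\one_{\mathcal D}]\leq C\varepsilon .
\end{equation}

\emph{Step 3: $S$ is small on $\mathcal D$.} Work on $\mathcal G$. Define $\xi_0$ and $\xi_1$ by
\[
\pi(t)=x^2/2+tS+\xi_0,\qquad\pi'(t)=S+\xi_1.
\]
If $S\geq0$ and $R<x$, then $\pi(t)<x^2/2$ by (\ref{eq:event}), so $|S|\leq|\xi_0|/t$.

Suppose instead that $S<0$ and $R\geq x$. The maximizer $\widehat t$ of $\pi$ is positive, and Lemma \ref{lem:det} gives $x^2/2\leq\pi(\widehat t\,)\leq0.52\,\widehat t^{\,2}$. So $\widehat t\geq0.9t$. There are two cases.

If $|S|\geq2|\xi_1|$, then $-1.5|S|\leq\pi'(t)<0$. Concavity gives $\pi(\widehat t\,)\leq\pi(t)+0.15t|S|$, and hence $|S|\leq2|\xi_0|/t$.

If $|S|<2|\xi_1|$, then $\pi(\widehat t\,)\leq\pi(t)+\pi'(t)^2\leq\pi(t)+9\xi_1^2$, and hence $t|S|\leq|\xi_0|+9\xi_1^2$.

In every case,
\begin{equation}\label{eq:sandwich}
|S|\leq2|\xi_0|/t+9\min(|\xi_1|,\xi_1^2/t)\qquad\text{on }\mathcal D.
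\end{equation}

To bound $\xi_0$ and $\xi_1$, put $\zeta:=\{te^*-\log(1+te)\}/t^2$, so that $|\zeta|\leq e^2$. Define
\[
V_1:=\Big\|\sum_iz_i\Big\|+\Big\|\sum_iz_i^*\Big\|,\quad
V_2:=\Big\|\sum_ie_i^*z_i\Big\|+\Big|\sum_i(\zeta_i-\E_Q\zeta)\Big|,\quad
V_3:=\Big\|\sum_i|e_i|g_ig_i^\top\Big\|.
\]
On $\mathcal G$ we have $V_1\leq CL$, $V_2\leq C$ and $V_3\leq2\tau$. Both $\lambda(0)$ and $\lambda(t)$ have norm at most $2V_1$.

Since $\ell(t,\lambda)=\ell(t,0)+\sum_i\log(1+\lambda^\top z_i^*)$, we have $\xi_0=\Lambda(z^*)-\Lambda(z)$. So $\xi_0$ lies between the values at $\lambda(0)$ and $\lambda(t)$ of
\[
\sum_i\{\log(1+\lambda^\top z_i^*)-\log(1+\lambda^\top z_i)\}
=-t\lambda^\top\sum_ie_i^*z_i+O\Big(t\sum_i|e_i|(\lambda^\top z_i)^2\Big).
\]
Thus $|\xi_0|\leq Ct(V_1V_2+V_1^2V_3)$.

Next, $\pi'(t)=\sum_ie_i^*/(1+\lambda(t)^\top z_i^*)$. By (\ref{eq:exact}) and $\E_QS=O(|b|)$,
\[
\sum_ie_i^*-S=t\sum_i(\zeta_i-\E_Q\zeta)+O(|b|).
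\]
Also, $\sum_ie_i^*z_i^*=\sum_ie_i^*z_i-t\sum_ie_i^{*2}z_i$ has norm at most $V_2+CtV_3$. Expanding the denominator in $\pi'(t)$ gives
\[
|\xi_1|\leq C(|b|+V_1V_2+V_1^2V_3)+Ct(V_2+V_1V_3).
\]
For $u,v\geq0$ we have $\min\{u+v,(u+v)^2/t\}\leq2u+4v^2/t$. Since $tV_3\leq4\delta$, (\ref{eq:sandwich}) becomes
\begin{equation}\label{eq:S}
|S|\leq C\,(|b|+V_1V_2+tV_2^2+V_1^2V_3)\qquad\text{on }\mathcal D.
\end{equation}

\emph{Step 4: proof of (\ref{eq:goal}).} Form three blocks as in Lemma \ref{lem:block}. Let $V_{j,a}$ be $V_j$ computed from block $a$, so that $V_j\leq\sum_aV_{j,a}$. With a large absolute constant $C_2$, put
\[
H_a:=\min\{(V_{1,a}-C_2\sqrt k)_++V_{2,a}/\tau,\ 1/\tau\},\qquad G_a:=V_{2,a}+V_{3,a}.
\]
On $\mathcal G$ we have $V_1\leq C(\sqrt k+H)$, $V_2\leq C\min(\tau H,G)$ and $V_3\leq C\min(\tau,G)$. Since $t\tau\leq2\delta$, (\ref{eq:S}) gives, on $\mathcal D$,
\begin{equation}\label{eq:two}
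|S|\leq C\{|b|+(k+H^2)G\},\qquad t|S|\leq C_3(1+\delta H^2+ktG),
\end{equation}
with an absolute constant $C_3$.

By (\ref{eq:exact}), the sums in $V_{1,a}$ and $V_{2,a}$ are centered under $Q$. Those in $V_{2,a}$ have terms bounded by $C\tau^2$ and total variance at most $C\kappa^2\leq C\tau^2$. So (\ref{eq:net}) and (\ref{eq:pinelis}) give $Q[H_a\geq u]\leq C\exp(-cu^2)$ for all $u\geq0$.

The sum in $V_{3,a}$ has a mean of norm at most $2\kappa$. In the Frobenius norm, its centered terms are bounded by $C\tau^2$ and have total variance at most $C\kappa^2$. Hence $\E_QG_a^2\leq C\kappa^2$. Moreover $kt\kappa\leq2\delta$ and $kt\tau^2\leq2\delta^2$. For small $\delta$, (\ref{eq:pinelis}) and the tail bound for $H_a$ therefore give
\[
\E_Q\exp(8C_3ktG_a)\leq C,\qquad\E_Q\exp(8C_3\delta H_a^2)\leq C,\qquad\E_QH_a^8\leq C.
\]
Apply Lemma \ref{lem:block} under $Q$ with the bounds in (\ref{eq:two}), and then H\"older's inequality with exponents $(8,8,4,2)$. The left side of (\ref{eq:goal}) is at most $C(|b|+k\kappa)\leq C\varepsilon$.
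\end{proof}

\section{Relative error for unbounded vectors}

We now allow large observations, and a nonzero mean of $z$ such as smoothing produces.

\begin{prop}\label{prop:general}
For each $A\geq1$ there are $\delta_1,c,C>0$ with the following property. Let the $g_i$ be i.i.d., with $n\E gg^\top=\mathrm I$ and $\iota:=\|n\E z\|\leq A\sqrt k$. Let $x\geq0$ and $k\kappa+|b|\leq\varepsilon<1$, and put
\[
L:=1+x+k+\log(1/\varepsilon),\qquad T:=n\E\big[(L\|g\|)^4\one(L\|g\|>\delta_1)\big].
\]
Assume either (i) $L\|z\|\leq\delta_1$ almost surely, and put $\mathcal E:=1$; or (ii) $k\leq A$, and put $\mathcal E:=\exp(Cx\iota)$. If $(1+x)\varepsilon+T\leq c$, then
\[
\big|\Pr[R\geq x]/\bPhi(x)-1\big|\leq C\{(1+x)\varepsilon+T\mathcal E\}.
\]
\end{prop}

\begin{proof}
We choose $\delta_1$ small in terms of $A$, and then $c$ small in terms of $\delta_1$. Put $\tau:=\delta_1/L$ and $y:=1+x+k$. Call $g_i$ large if $\|g_i\|>\tau$, and small otherwise. Then
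\begin{equation}\label{eq:trunc}
n\E[\|g\|^j\one(\|g\|>\tau)]\leq\delta_1^{j-4}T/L^j,\qquad j=0,1,2.
\end{equation}
Let $\E_s$ denote expectation given that $g$ is small, and put $\varepsilon':=\varepsilon+T/L$. By (\ref{eq:trunc}),
\[
\|n\E_sgg^\top-\mathrm I\|\leq\delta_1,\quad\|n\E_sg\|\leq(A+1)\sqrt k,\quad|n\E_se|\leq C\varepsilon',\quad\|n\E_s[ez]\|\leq CT/L^2 .
\]
In particular $n\tau^2\geq1/2$, so $y^2\leq L^2\leq2\delta_1^2n$.

Let $m$ be the number of large observations. By (\ref{eq:trunc}),
\begin{equation}\label{eq:m}
\Pr[m\geq1]\leq CT,\qquad\Pr[m>y^2]\leq(CT)^{\lfloor y^2\rfloor+1}\leq CT\bPhi(x).
\end{equation}
Condition on which observations are large and on their values $v_1,\dots,v_m$, with $m\leq y^2$. The other $n'\geq(1-2\delta_1^2)n$ observations are i.i.d.\ and small. We mark quantities computed from them, and their law, by the subscript $s$.

\emph{Step 1: the small observations.} On the ball of radius $4(A+1)\sqrt k$, the function $\lambda\mapsto n\E_s\log(1+\lambda^\top z)$ has Hessian at most $-\mathrm I/2$. It therefore has a stationary point $\lambda_0$ with $\|\lambda_0\|\leq2(A+1)\sqrt k$. Put $g':=g/(1+\lambda_0^\top z)$. Then $\E_sz'=0$, and $n'\E_sg'g'^\top$ is as close to $\mathrm I$ as we wish when $\delta_1$ is small. Expanding the denominator and using (\ref{eq:kappa}),
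\[
|n\E_se'|\leq C(\varepsilon'+\sqrt k\,T/L^2+k\kappa)\leq C\varepsilon',\qquad
\|n\E_s[e'z']\|\leq C(T/L^2+\sqrt k\,\kappa)\leq C\varepsilon'.
\]
Now pass to $g'':=(a(e'-\gamma^\top z'),\Gamma z')$, normalized so that $n'\E_sg''g''^\top=\mathrm I$. Then $\|\gamma\|\leq C\varepsilon'$ and $\|g''\|\leq2\tau$. The quantities $b$ and $\kappa$ of this sample satisfy $|b''|\leq C\varepsilon'$ and $k\kappa''\leq Ck(\kappa+\tau\|\gamma\|)\leq C\varepsilon'$. Neither transformation changes $R_s$. Proposition \ref{prop:bounded}, with $C\varepsilon'$ in place of $\varepsilon$, gives
\begin{equation}\label{eq:small}
{\Pr}_s[\pm R_s\geq x']=\bPhi(x')\{1+O((1+x)\varepsilon+T)\},\qquad0\leq x'\leq x.
\end{equation}

Together with (\ref{eq:m}), this handles $m=0$ and $m>y^2$. For $1\leq m\leq y^2$ we shall prove
\begin{equation}\label{eq:large}
{\Pr}_s[|R|\geq x]\leq C^m\mathcal E\,\bPhi(x)\prod_{j=1}^m(L\|v_j\|)^4 .
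\end{equation}
Integrating over the large observations then bounds their contribution by $\mathcal E\bPhi(x)\sum_{m\geq1}(CT)^m/m!$, which proves the proposition. Since $L\|v_j\|\geq\delta_1$, any lower power of $L\|v_j\|$ may be replaced by the fourth.

\emph{Step 2: large observations that do not obstruct the multiplier.} Apply Lemma \ref{lem:good} to the small observations, with $B=C_1y$. The complement of $\mathcal G(y)$ has probability at most $C\bPhi(x)$, so we work on $\mathcal G(y)$. Put $J:=\sum_j\log(1+4B\|v_j\|)$, so that $\exp(J)\leq\prod_j(CL\|v_j\|)$.

For $\|a\|\leq4B$, the large observations add at most $J$ to $\ell_s(a)$. For $\|a\|>4B$, they add at most $J+m\|a\|/(4B)\leq J+B\|a\|/4$. Lemma \ref{lem:det}(b) therefore gives
\begin{equation}\label{eq:upper}
\Lambda(g)\leq\Lambda_s(g)+J.
\end{equation}

Let $u_j$ be the $z$-part of $v_j$, and let $\widehat\lambda$ maximize $\ell_s(0,\cdot)$. Suppose that $|\widehat\lambda^\top u_j|\leq1/2$ for all $j$. This always holds in case (i). Then $\Lambda(z)\geq\Lambda_s(z)-m$. So $|R|\geq x$ implies $|R_s|\geq x':=\{(x^2-2J-2m)_+\}^{1/2}$. By (\ref{eq:small}), this has probability at most
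\[
C\bPhi(x')\leq C\bPhi(x)\exp(J+m)\frac{1+x}{1+x'}\leq C\bPhi(x)\exp(2J+2m),
\]
where we used $x\leq x'+\sqrt{2J+2m}$. This is within the bound (\ref{eq:large}).

\emph{Step 3: the remaining event in case (ii).} Now $k\leq A$ and $\|\widehat\lambda\|>1/(2\bar v)$, where $\bar v:=\max_j\|v_j\|$. Let $S_z$ be the sum of $z_i$ over the small observations. Put $\Sigma:=\mathrm I+\sum_ju_ju_j^\top$ and $\|u\|_*:=\|\Sigma^{-1/2}u\|$.

We bound $\Lambda(z)$ from below at two multipliers, each with $|\lambda^\top u_j|\leq1/2$ for all $j$. At $\lambda=\Sigma^{-1}S_z/(2\|S_z\|_*)$ we have $\lambda^\top\Sigma\lambda=1/4$, so $\ell_s(0,\lambda)\geq\|S_z\|_*/2-1$. At $\lambda=\widehat\lambda/(2\bar v\|\widehat\lambda\|)$, concavity and $\Lambda_s(z)\geq0.48\|\widehat\lambda\|^2$ give $\ell_s(0,\lambda)\geq1/(10\bar v^2)$. Averaging the two resulting bounds,
\[
\Lambda(z)\geq\|S_z\|_*/4+1/(20\bar v^2)-2m .
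\]
By (\ref{eq:upper}) and Markov's inequality, the part of $\{|R|\geq x\}$ under study has probability at most
\begin{equation}\label{eq:markov}
\exp\{-x^2/2+J+2m-1/(20\bar v^2)\}\ \E_s\big[\exp\{\Lambda_s(g)-\|S_z\|_*/4\}\one_{\mathcal G(y)}\big].
\end{equation}

On $\mathcal G(y)$, integration over the unit ball around the maximizer of $\ell_s$ gives
\[
\exp\Lambda_s(g)\leq C\int_{\|a\|\leq4B}\exp\ell_s(a)\,\mathrm da .
\]
For $a=(t,\lambda)$ in this ball, let $Q_a$ give each small observation a density proportional to $1+a^\top g$. The normalizing constant of the product is $(1+a^\top\E_sg)^{n'}\leq C\exp(Cx\iota)$. By (\ref{eq:trunc}), $\E_{Q_a}S_z=\omega\lambda+O(1)$ for some scalar $\omega\geq1/2$. By (\ref{eq:pinelis}), $\E_{Q_a}\exp\|S_z-\E_{Q_a}S_z\|\leq C$. Since $\|\cdot\|_*\leq\|\cdot\|$, the expectation in (\ref{eq:markov}) is at most
\[
C\mathcal E\int_{|t|\leq4B}\int_{\mathbb R^k}\exp(-\|\lambda\|_*/8)\,\mathrm d\lambda\,\mathrm dt\leq C\mathcal EL\sqrt{\det\Sigma}\leq C\mathcal EL\prod_j(1+\|v_j\|).
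\]
Finally, $\exp(-x^2/2)\leq CL\bPhi(x)$, $\exp\{-1/(20\bar v^2)\}\leq C\bar v^2$ and $1+\|v_j\|\leq CL\|v_j\|$. So (\ref{eq:markov}) is at most
\[
C^m\mathcal E\,\bPhi(x)\,(L\bar v)^2\prod_j(L\|v_j\|)^2 .
\]
This proves (\ref{eq:large}).
\end{proof}

\section{Proofs of the theorems}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For $V\in\{Y,D,\rho\}$, Taylor's formula and the moment conditions on $\mathcal K$ give
\[
\frac{\E[WV]}h=\int_0^1\mathcal K(u)\{m_V(hu)-m_V(-hu)\}\,\mathrm du=\varphi(\mu_{V,+}-\mu_{V,-})+O\big(h^{p+1}\sup\|m_V^{(p+1)}\|\big).
\]
By Assumption \ref{as:1}(b,e), the eigenvalues of $\Omega:=\E[W^2\rho\rho^\top]/h$ lie in $[c,C]$, and so does $\sigma_h(\vartheta)$. The projection coefficients in $\tilde Y$ and $\tilde D$ therefore have norm at most $C$. As $\sqrt k\,h^{p+1}\leq C\sqrt{k/N}$ is small,
\begin{equation}\label{eq:bias}
c\leq\nu_h\leq C,\qquad|\vartheta_h-\vartheta|+\|\E[W\rho]\|/h\leq C\sqrt k\,h^{p+1}.
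\end{equation}
Hence $|\theta-\vartheta|\leq C\Delta_1$, and $c\leq\sigma_h(\theta)\leq C$.

Put
\begin{equation}\label{eq:ez}
e:=\frac{W(\tilde Y-\theta\tilde D)}{\sqrt N\sigma_h(\theta)},\qquad z:=\frac{\Omega^{-1/2}W\rho}{\sqrt N}.
\end{equation}
Then $R=R(\theta)$, $n\E gg^\top=\mathrm I$, $b=\sqrt N\nu_h(\vartheta_h-\theta)/\sigma_h(\theta)$, and $\iota\leq C\sqrt{kN}h^{p+1}\leq C\sqrt k$. Also,
\begin{equation}\label{eq:envelope}
\|g\|\leq C(|Y|+\|\rho\|)\one(|X|\leq h)/\sqrt N .
\end{equation}
Under Assumption \ref{as:2}(b), this gives $\kappa^2\leq C/N$. Under Assumption \ref{as:2}(a), it gives $\kappa^2\leq C(\beta^2+n\E[e^2Y^2])/N\leq C\beta^2/N$. So we may take $\varepsilon:=C\Delta_1/(1+x)\geq N^{-1/2}$, and then $L\leq2(x+k+\log N)$.

Under Assumption \ref{as:2}(b), $T\leq CL^rn\E\|g\|^r\leq C\Delta_2$, and case (ii) of Proposition \ref{prop:general} applies.

Under Assumption \ref{as:2}(a), $L\beta/\sqrt N\leq(2+x)\varepsilon+\varepsilon\log(1/\varepsilon)$ is small, so case (i) applies. By (\ref{eq:envelope}), a large observation then has $|Y|\geq\beta$, and so $\|g\|\leq C|Y|\one(|X|\leq h)/\sqrt N$. Thus $T\leq C\Delta_2$ again. If $r=\infty$, no observation is large.

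Replacing $e$ by $-e$ gives the result for $-R(\theta)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:est}]
Use (\ref{eq:ez}) with $\theta=\vartheta_h$, so that $\E e=0$. Put $d:=W\tilde D/(N\nu_h)$. Then $n\E d=1$, $\E[dz]=0$ and $n\E d^2\leq C/N$. Because the weights balance $z$,
\[
\widehat S:=\sqrt{N/\mathscr V_h}\,(\widehat\vartheta-\vartheta_h)=\sum_iw_ie_i\Big/\sum_iw_id_i .
\]

(a) Take $\varepsilon$, $L$ and $T$ from the preceding proof with $x=0$, so that $\varepsilon+T\leq C\Delta$. By (\ref{eq:m}) and Lemma \ref{lem:good}, outside an event of probability $C\Delta$ no observation is large and $\mathcal G(L)$ holds. There $nw_i=1/(1+\widehat\lambda^\top z_i)$, with $\|\widehat\lambda\|\leq2V$ and $V:=\|\sum_iz_i\|$.

We have $n\E\|z\|^4\leq Ck\beta^2/N$ and $\iota\leq C\sqrt k$. So $\E V^4\leq Ck^2$, and the same holds for sums over blocks. On the event just described,
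\begin{equation}\label{eq:denom}
\Big|n\sum_iw_id_i-1\Big|\leq\Big|\sum_id_i-1\Big|+CV\Big(\sum_id_i^2\Big)^{1/2}.
\end{equation}
The right side has mean at most $C\sqrt{k/N}$. So the denominator of $\widehat S$ is positive outside a further event of probability $C\Delta$.

Fix $|x|\leq\sqrt{\log N}$ and put $f:=e-xd$. Outside these events, $\widehat S\leq x$ is equivalent to $\sum_iw_if_i\leq0$, and
\[
\Big|n\sum_iw_if_i-\sum_if_i\Big|\leq C(1+V^2)V',\qquad
V':=\Big\|\sum_if_iz_i\Big\|+\Big\|\sum_i|f_i|z_iz_i^\top\one(\|z_i\|\leq1)\Big\|.
\]
Here $\E[fz]=0$. As in the preceding proof, $n\E[f^2(f^2+\|z\|^2)]\leq C\beta^2/N$. Hence $n\E|f|^3\leq C\beta/\sqrt N$ and $\E V'^2\leq C\beta^2/N$, also for sums over blocks. Apply Lemma \ref{lem:block} with $F=1$ and with the block versions of $V$ and $V'$ as $H_a$ and $G_a$. It gives
\[
\Pr\Big[\Big|\sum_if_i\Big|\leq C(1+V^2)V'\Big]\leq Ck\beta/\sqrt N .
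\]
So $\Pr[\widehat S\leq x]=\Pr[\sum_if_i\leq0]+O(\Delta)$.

The sum $\sum_if_i$ has mean $-x$ and standard deviation $s=1+O(|x|/\sqrt N)$. By the Berry--Esseen theorem, the last probability is $\Phi(x/s)+O(\Delta)=\Phi(x)+O(\Delta)$. For $|x|>\sqrt{\log N}$, use monotonicity and $\bPhi(\sqrt{\log N})\leq N^{-1/2}$.

(b) For $\theta=\vartheta_h+x\sqrt{\mathscr V_h/N}$, the statistic $R(\theta)$ is the signed root for the vectors $g_i^x:=(e_i-xd_i,z_i^\top)^\top$. Uniformly in $|x|\leq x_n$,
\[
\Big\|\sum_ig_i^x\Big\|=O_p(\sqrt k+x_n),\qquad
\max_i\|g_i^x\|=O_p\Big(\frac{\beta+N^{1/r}}{\sqrt N}\Big),\qquad
\Big\|\sum_ig_i^xg_i^{x\top}-\mathrm I\Big\|=o_p(1).
\]
The last bound uses Chebyshev's inequality in the Frobenius norm, with $n\E\|g\|^4\leq Ck\beta^2/N$, and $x_n^2\sum_id_i^2=o_p(1)$. So Lemma \ref{lem:det} applies with $\eta=o_p(1)$, and it gives $R(\theta)=(1+o_p(1))\pi'(0)$. Finally, $\pi'(0)=(\widehat S-x)\,n\sum_iw_id_i$, and $n\sum_iw_id_i\to_p1$ by (\ref{eq:denom}).
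\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
In both examples $\E[Y\mid X]=0$, so $\tilde Y=Y$ and $\vartheta_h=\vartheta=0$. Use (\ref{eq:ez}) with $\theta=0$. Then $\E e=0$ and $|z|\leq C/\sqrt N$. In both examples $(e,-z)$ has the same law as $(e,z)$, and this symmetry survives any reweighting by a function of $e$.

(a) Let $Y$ be symmetric and independent of $X$, with $\Pr[|Y|>u]=u^{-r}(\log u)^{-2}$ for $u\geq3$. Then $\E|Y|^r<\infty$. For $t\in[x/2,2x]$, put $\alpha:=n\E(-1-te)_+$. Then
\[
c(\log N)^{r-2}\leq n\Pr[te<-2]\leq\alpha\leq n\E|te|^r\leq C(\log N)^r .
\]
Let $Q$ give each observation the density $(1+te)_+/(1+\alpha/n)$.

Read $(1+u)_+\log^j(1+u)$ as $0$ for $u\leq-1$. For $j=1,2,3$, this function differs from $u+u^2/2$, $u^2$ and $0$ respectively by at most $C|u|^3$, for all real $u$. Since $n\E|e|^3\leq C/\sqrt N$, under $Q$ the sum $\ell(t,0)$ has mean $t^2(1+o(1))/2$ and variance $t^2(1+o(1))$. Its Berry--Esseen error is $O(N^{-1/2})$.

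Under $Q$, the variable $z$ is symmetric and $n\E_Qz^2\to1$. Bernstein's inequality and the Hessian bound in the proof of Lemma \ref{lem:det} give $Q[\Lambda(z)>C_4\log N]=O(1/N)$, with $C_4$ independent of $t$.

By continuity, choose $t$ so that $\E_Q\ell(t,0)=x^2/2+C_4\log N$. Since $x=o(\sqrt N)$, the event
\[
0\leq\ell(t,0)-x^2/2-C_4\log N\leq1,\qquad\Lambda(z)\leq C_4\log N,
\]
has $Q$-probability at least $c/x$. On it, $\pi(t)\geq\ell(t,0)-\Lambda(z)\geq x^2/2$, so $R\geq x$. Therefore
\[
\Pr[R\geq x]\geq\frac cx(1+\alpha/n)^n\exp(-x^2/2-C_4\log N-1)\geq c\,\bPhi(x)\exp\{c(\log N)^2-C_4\log N\}.
\]

(b) Let $Y:=\sgn(X)Y_0$. Here $Y_0$ is bounded, centered and independent of $X$, with $\E[Y_0^3]\int_0^1\mathcal K^3<0$. Then $|e|\leq C/\sqrt N$ and $\varsigma:=n\E e^3=-c_0/\sqrt N$ for some $c_0>0$. Let $Q$ give each observation the density $1+xe$. By Bernstein's inequality, with $Q$-probability $1-O(1/N)$,
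\begin{gather*}
\Big|\sum_iz_i\Big|\leq\log N,\qquad\sum_iz_i^2\geq\frac12,\qquad\Big|\sum_ie_i^3-\varsigma\Big|\leq\frac{Cx}N,\\
\Big|\sum_ie_iz_i\Big|+\Big|\sum_ie_i^2-1-x\varsigma\Big|\leq\frac{\log N}{\sqrt N}.
\end{gather*}
Under $Q$, the sum $S:=\sum_ie_i$ has mean $x$ and variance $1+o(1)$. Also $\varsigma x^2\to0$. By the Berry--Esseen theorem, with $Q$-probability at least $c/x$ the displayed bounds hold together with
\[
1/x\leq S-x-\varsigma x^2/2\leq2/x.
\]
On this event, because $a<1/4$, for large $N$ we have
\begin{align*}
R^{\mathsf{ls}}(0)&=S(1-x\varsigma/2)+o(1/x)\geq x,\\
\ell(x,0)&=xS-x^2/2-\varsigma x^3/6+o(1)\leq x^2/2+\varsigma x^3/3+3 .
\end{align*}
Hence $\Pr[R^{\mathsf{ls}}(0)\geq x]\geq c\,\bPhi(x)\exp\{c_0x^3/(3\sqrt N)\}$. The last factor diverges because $a>1/6$.
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
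\item Calonico, S., M. D. Cattaneo and M. H. Farrell (2020). Optimal bandwidth choice for robust bias-corrected inference in regression discontinuity designs. \emph{Econometrics Journal} 23, 192--210.
\item Calonico, S., M. D. Cattaneo, M. H. Farrell and R. Titiunik (2019). Regression discontinuity designs using covariates. \emph{Review of Economics and Statistics} 101, 442--451.
\item Chen, L. H. Y. and Q.-M. Shao (2007). Normal approximation for nonlinear statistics using a concentration inequality approach. \emph{Bernoulli} 13, 581--599.
\item Hahn, J., P. Todd and W. van der Klaauw (2001). Identification and estimation of treatment effects with a regression-discontinuity design. \emph{Econometrica} 69, 201--209.
\item Hainmueller, J. (2012). Entropy balancing for causal effects. \emph{Political Analysis} 20, 25--46.
\item Jensen, J. L. (1995). \emph{Saddlepoint Approximations}. Oxford University Press.
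\item Jing, B.-Y., Q.-M. Shao and Q. Wang (2003). Self-normalized Cram\'er-type large deviations for independent random variables. \emph{Annals of Probability} 31, 2167--2215.
\item Kitamura, Y. (2001). Asymptotic optimality of empirical likelihood for testing moment restrictions. \emph{Econometrica} 69, 1661--1672.
\item Kreiss, A. and C. Rothe (2023). Inference in regression discontinuity designs with high-dimensional covariates. \emph{Econometrics Journal} 26, 105--123.
\item Lazar, N. A. and P. A. Mykland (1999). Empirical likelihood in the presence of nuisance parameters. \emph{Biometrika} 86, 203--211.
\item Liu, W. and Q.-M. Shao (2014). Phase transition and regularized bootstrap in large-scale $t$-tests with false discovery rate control. \emph{Annals of Statistics} 42, 2003--2025.
\item Ma, J., Y. Sasaki and Z. Yu (2026). Generic covariate adjustment for regression discontinuity designs. arXiv:2609.29249.
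\item Ma, J. and Z. Yu (2020). Empirical likelihood covariate adjustment for regression discontinuity designs. arXiv:2008.09263. Theorem numbers refer to the version of April 2024.
\item Mykland, P. A. (1995). Dual likelihood. \emph{Annals of Statistics} 23, 396--421.
\item Mykland, P. A. (1999). Bartlett identities and large deviations in likelihood theory. \emph{Annals of Statistics} 27, 1105--1117.
\item Noack, C., T. Olma and C. Rothe (2021). Flexible covariate adjustments in regression discontinuity designs. arXiv:2107.07942.
\item Otsu, T. (2011). Moderate deviations of generalized method of moments and empirical likelihood estimators. \emph{Journal of Multivariate Analysis} 102, 1203--1216.
\item Owen, A. B. (2001). \emph{Empirical Likelihood}. Chapman and Hall/CRC.
\item Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. \emph{Annals of Probability} 22, 1679--1706.
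\item Shao, Q.-M. (1999). A Cram\'er type large deviation result for Student's $t$-statistic. \emph{Journal of Theoretical Probability} 12, 385--398.
\item Shao, Q.-M. and W.-X. Zhou (2016). Cram\'er type moderate deviation theorems for self-normalized processes. \emph{Bernoulli} 22, 2029--2079.
\item Shen, X. and L. Xu (2026). An improved dimensional growth rate for empirical likelihood. arXiv:2612.22418.
\end{list}

\end{document}
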